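\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,bm}
\allowdisplaybreaks
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\fb}{\bar{f}}
\newcommand{\ub}{\bar{u}}
\newcommand{\cF}{c_{\rm F}}
\newcommand{\kh}{\hat{k}_{\rm r}}
\newcommand{\kt}{\tilde{k}_{\rm r}}
\newtheorem{asmp}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\begin{frontmatter}

\title{An Asymptotically Sharp Accuracy Limit for Rate-Limited
Disturbance Rejection in Model Reference Adaptive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how much accuracy a disturbance-rejection term with rate limit $\fb$ can add to an unmodified, projection-based model reference adaptive controller for a single-input plant with matched uncertainty. Two things are required. The scalar error that drives the adaptation must return to a tolerance within a fixed time whenever the external signals vary slowly, and the tracking error must still converge for every bounded reference when there is no disturbance. As $\fb\to\infty$, no term, causal or not, meets both requirements with a tolerance below $(\cF-o(1))\beta\delta^3R^2R_1/\fb^2$. Here $\beta$ is the high-frequency gain, $\delta$ is the initial error of the feedforward gain (which starts where the projection is inactive), $R$ and $R_1$ bound the magnitude and the slow rate of the reference, and $\cF\approx0.476$ comes from Fuller's chattering problem. With zero initial tracking error, no disturbance and a large enough magnitude limit, a plant-dependent law attains this constant for every plant. A second law needs only bounds on the uncertainty, a large enough magnitude limit and the exact derivative of the scalar error. It attains the order $\fb^{-2}$, also under disturbances, and preserves the Lyapunov inequality of the adaptive controller up to an additive constant.
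\end{abstract}

\end{frontmatter}

\section{Introduction}
Model reference adaptive control (MRAC) \cite{NA} drives the tracking error of an undisturbed plant to zero for every bounded reference. With parameter projection \cite{PP}, it also keeps the error bounded under bounded disturbances. The remaining error can be reduced by an auxiliary feedback term of high gain \cite{Sun,DI} or by faster adaptation, for which sharp orders of the residual error were recently found at low relative degree \cite{RO}. These results place no limit on how fast the control may change.

Disturbance observer-based control \cite{Li} supplies an auxiliary term that cancels an estimate of the disturbance. Chen and Woolsey \cite{CW} append such a term to a conventional MRAC law and limit both its magnitude and its rate. Their aim is to reject disturbances when the limits allow it, without redesigning the adaptive law and without giving up its guarantees. The tolerance in their main theorem contains a term that is linear in the parameter uncertainty and does not decrease as the rate limit $\fb$ grows. This raises the question of how small the tolerance can be made within their architecture.

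We answer the question for large $\fb$, for laws that regain their tolerance within a fixed time after the external signals have become slow. Such a law cancels parametric errors along with disturbances and so hides them from the adaptation. When the reference then moves quickly, the rate-limited term lags behind and pushes the adaptation in the wrong direction. If the tolerance is below an explicit multiple of $\fb^{-2}$, we show that one periodic reference prevents convergence under every such law, although no disturbance is present. We then construct a passive law that attains the order $\fb^{-2}$, given an exact error derivative and enough magnitude. For an undisturbed plant that starts on the reference trajectory, a plant-dependent variant attains the constant too. The optimal tolerance is then cubic in the error of the feedforward gain.

The closest lower bounds that we know are those of Tsakalis \cite{Tsa}, which build on the bursting phenomenon \cite{And}. There a perturbation causes the parameter drift, whereas here the compensator causes it. The idea that passivity bounds the stiffness of an imperfect controller is known for sampled haptic devices \cite{CS}, and our design uses energy accounting in the spirit of \cite{HR}. It also borrows the reset of Clegg's integrator \cite{Clegg} and the steep feedback characteristic of funnel control \cite{IRS}. The extremal waveforms are self-similar solutions of Fuller's problem, which are classical \cite{Fuller,Marchal,ZB}. What is new is their role in adaptive control and the resulting matching bounds.

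Section~\ref{sec:sys} sets out the closed loop and the requirements, and Section~\ref{sec:fuller} constructs the extremal waveforms. The lower bound is proved in Section~\ref{sec:lower}. The passive law is given in Section~\ref{sec:design} and analyzed in Section~\ref{sec:perf}, which ends with the exact limits. Section~\ref{sec:ex} evaluates the bounds for the example of \cite{CW}, Section~\ref{sec:rem} comments on the requirements and on simpler laws, and Section~\ref{sec:con} concludes.

\section{System description and the control objectives}\label{sec:sys}
The plant and the reference model are those of \cite{CW}, with the two nonlinear terms stacked into one:
\begin{equation}\label{eq:plant}
\dot{\bm x}=\bm A\bm x+\bm b\Lambda\big(\bm W^T\bm\phi(\bm x)+u+d\big),\qquad
\dot{\bm x}_{\rm r}=\bm A_{\rm r}\bm x_{\rm r}+\bm b\Lambda_{\rm r}r .
\end{equation}
Here $\bm x\in\mathbb R^n$, and $u$, $d$ and $r$ are scalar. The constants $\bm A$, $\bm W$ and $\Lambda\ne0$ are uncertain. The vector $\bm b\neq\bm0$, the sign of $\Lambda$ and the locally Lipschitz function $\bm\phi$ are given. Let $\bm A_{\rm r}^T\bm P+\bm P\bm A_{\rm r}=-\bm Q$ with $\bm P$ and $\bm Q$ positive definite, and define
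\[
\bm e:=\bm x-\bm x_{\rm r},\qquad y:=\sgn(\Lambda)\,\bm b^T\bm P\bm e,\qquad \beta:=|\Lambda|\,\bm b^T\bm P\bm b .
\]
Writing $v$ for the term called $u_{\rm drj}$ in \cite{CW}, the control is
\[
u=\hat{\bm k}_x^T\bm x+\kh r-\hat{\bm W}^T\bm\phi(\bm x)+v .
\]
The estimates follow projected versions of the rules
\begin{equation}\label{eq:adapt}
\dot{\hat{\bm k}}_x=-\bm\Gamma_x\bm xy,\qquad \dot{\hat k}_{\rm r}=-\gamma_{\rm r}ry,\qquad \dot{\hat{\bm W}}=\bm\Gamma_W\bm\phi(\bm x)y
\end{equation}
with positive definite gains. A tilde denotes an estimate minus its ideal value, and
\[
V:=\bm e^T\bm P\bm e/|\Lambda|+\tilde{\bm k}_x^T\bm\Gamma_x^{-1}\tilde{\bm k}_x+\kt^2/\gamma_{\rm r}+\tilde{\bm W}^T\bm\Gamma_W^{-1}\tilde{\bm W}.
\]

\begin{asmp}[Matching and projection]\label{as:1}
There are ideal gains with $\bm A_{\rm r}=\bm A+\bm b\Lambda\bm k_x^{*T}$ and $\Lambda_{\rm r}=\Lambda k_{\rm r}^*$. Each rule in \eqref{eq:adapt} is projected separately. The projected rules are locally Lipschitz and keep the estimates in a compact set, and projection never increases the derivative of the corresponding term of $V$. Moreover $|\dot{\hat k}_{\rm r}|\le\gamma_{\rm r}|ry|$, and the rule for $\kh$ is unmodified while $\kh$ lies in a given open interval $I$.
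\end{asmp}

These are the usual properties of the projection in \cite{PP}. Direct differentiation gives
\begin{align}
\dot y&=\beta(v+\xi),\qquad \xi:=\kt r+d+\xi_0,\label{eq:y}\\
\dot V&\le-\bm e^T\bm Q\bm e/|\Lambda|+2y(v+d),\label{eq:V}
\end{align}
where $\xi_0:=\tilde{\bm k}_x^T\bm x-\tilde{\bm W}^T\bm\phi(\bm x)+\sgn(\Lambda)\bm b^T\bm P\bm A_{\rm r}\bm e/\beta$. Derivatives of Lipschitz signals are understood almost everywhere.

The signals $r$ and $d$ are \emph{admissible} if they are locally Lipschitz with $|r|\le R$ and $|d|\le D$. A time interval is \emph{quiet} if $|\dot r|\le R_1$ and $|\dot d|\le D_1$ on it. A \emph{law} is any rule that assigns to each admissible pair a signal $v$ with
\begin{equation}\label{eq:lim}
|v(t)|\le\ub,\qquad |v(t)-v(s)|\le\fb\,|t-s| .
\end{equation}
The lower bounds allow a law to use the true parameters and the future of $r$ and $d$. The laws that we construct are causal. We consider three properties.

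\begin{description}
\item[(R) Recovery with tolerance $\epsilon$.] There is a $T_{\rm r}>0$ such that, for all admissible signals,
\begin{equation}\label{eq:rec}
|y(t)|\le\epsilon\quad\text{whenever $t\ge T_{\rm r}$ and $[t-T_{\rm r},t]$ is quiet.}
\end{equation}
\item[(C) Convergence.] If $d=0$, then $\bm e(t)\to\bm0$ for every admissible $r$.
\item[(G) The MRAC guarantee.] There is a constant $E$ such that, for all admissible signals and all $t_a\le t_b$,
\[
V(t_b)-V(t_a)\le E+\int_{t_a}^{t_b}\big(2yd-\bm e^T\bm Q\bm e/|\Lambda|\big)\,dt .
\]
\end{description}

Property (R) strengthens the tracking objective of \cite{CW} by asking that the same convergence time apply after every fast episode. That time may be arbitrarily long. Conventional MRAC, with $v=0$, has (G) with $E=0$. Property (G) retains its mean-square disturbance bound, and implies (C) by Barbalat's lemma.

\begin{lem}\label{lem:bdd}
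(i) If $|v|\le\ub$, then $\bm e$, $\bm x$, $\dot{\hat k}_{\rm r}$ and $\dot\xi_0$ are bounded by a constant independent of $v$, $\fb$ and the admissible signals.
(ii) There are $c_e,\lambda_e>0$ such that, for any input and all $s\le t$,
\[
\norm{\bm e(t)}\le c_e\Big(e^{-\lambda_e(t-s)}\norm{\bm e(s)}+\max_{[s,t]}|y|\Big).
\]
\end{lem}
\begin{proof}
(i) The parameter terms of $V$ are bounded, and $\dot V<0$ for large $\norm{\bm e}$ by \eqref{eq:V}. Hence $\bm e$ and $\bm x$ are bounded, and so are their derivatives and those of the estimates. The signal $\xi_0$ is a locally Lipschitz function of these variables.

(ii) Let $\bm e_0:=\bm e-\bm b\,\bm b^T\bm P\bm e/(\bm b^T\bm P\bm b)$. Then $\bm b^T\bm P\bm e_0=0$, and $\dot{\bm e}_0-\bm A_{\rm r}\bm e$ is a multiple of $\bm b$. Therefore
\[
\tfrac{d}{dt}\,\bm e_0^T\bm P\bm e_0=2\bm e_0^T\bm P\bm A_{\rm r}\bm e\le-\bm e_0^T\bm Q\bm e_0+{\rm const}\cdot\norm{\bm e_0}|y|,
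\]
and the comparison lemma gives the claim.
\end{proof}

Since also $|y|\le\norm{\bm P\bm b}\norm{\bm e}$, tolerances on $y$ and on $\norm{\bm e}$ are equivalent up to constant factors, after lengthening $T_{\rm r}$ by $O(\log(1/\epsilon))$.

\section{The extremal waveforms}\label{sec:fuller}
One pair of functions yields both the worst reference and the best way to withdraw $v$. It is an extremal, with its adjoint, of Fuller's problem with running cost $|p|$ and a quadratic penalty on the initial position. We give the construction because we need this particular boundary condition.

\begin{lem}\label{lem:fuller}
There are functions $p,q$ on $[0,2]$, with Lipschitz derivatives and vanishing near $2$, such that
\[
|p'|,|p''|,|q''|\le1,\qquad p'(0)=1,\qquad q'(0)=p(0)<0,
\]
and
\begin{equation}\label{eq:cF}
p(0)^2+2\int_0^2|p|\;=\;2q(0)-q'(0)^2-2\int_0^2|q|\;=:\;\cF\approx0.476 .
\end{equation}
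\end{lem}
\begin{proof}
Let $\mu\approx0.34601$ be the root of $\mu+1/\mu=1+\sqrt5$ in $(0,1)$, and put
\[
a_1:=\frac{1-\mu}{1+\mu^2}\approx0.58406,\qquad a_2:=\frac{1+\mu}{1+\mu^2}\approx1.20209 .
\]
Then
\begin{equation}\label{eq:match}
a_1+\mu a_2=1,\qquad a_2-\mu a_1=1,\qquad a_1-\tfrac12=\mu^2\big(a_2-\tfrac12\big).
\end{equation}
The last identity is equivalent to $(\mu+1/\mu)^2-2(\mu+1/\mu)-4=0$. Let $s_0\approx0.69557$ be the positive root of
\begin{equation}\label{eq:s0}
a_1s_0+s_0^2/2=(a_1+s_0)(a_2-s_0),
\end{equation}
so that $s_0<a_2$. On $[-s_0,1]$ define
\[
p_0(s):=a_1s-s^2/2,\qquad q_0(s):=a_2-\tfrac12-a_2s+s|s|/2 .
\]
There $p_0$ has the sign of $s$, and $q_0$ decreases to $q_0(1)=0$. Thus
\begin{equation}\label{eq:ham}
p_0''=-\sgn q_0,\qquad q_0''=\sgn p_0 .
\end{equation}
Extend the pair up to $s_*:=1/(1-\mu)$ by the recursion
\[
p_0(1+\mu s)=\mu^2q_0(s),\qquad q_0(1+\mu s)=-\mu^2p_0(s),\qquad 0\le s<s_*,
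\]
and by zero from $s_*$ on. By \eqref{eq:match}, values and first derivatives agree at $s=1$, and hence at every later junction. They tend to zero at $s_*$. The recursion preserves \eqref{eq:ham}.

Let $\ell:=a_1+s_0\approx1.27963$ and $(p,q)(s):=\ell^{-2}(p_0,q_0)(\ell s-s_0)$. Both functions vanish beyond $(s_0+s_*)/\ell<1.74$. We have $p'(0)=1$, and \eqref{eq:s0} gives $q'(0)=p(0)=-(a_2-s_0)/\ell$. Also $|p_0'|\le\ell$ on $[-s_0,1]$ and $|p_0'|\le\mu a_2<\ell$ afterwards, so $|p'|\le1$. By \eqref{eq:ham}, $(pq'-p'q)'=|p|+|q|$. Integration gives $q(0)=p(0)^2+\int|p|+\int|q|$, which is the equality in \eqref{eq:cF}. Summing the geometric series for $\int|p|$ gives
\[
\cF=\frac{(a_2-s_0)^2}{\ell^2}+\frac1{\ell^3}\left(a_1s_0^2+\frac{s_0^3}3+\frac{a_1-\frac13+\mu^3\big(a_2-\frac23\big)}{1-\mu^6}\right)\approx0.476 .\qedhere
\]
\end{proof}

\section{A Tradeoff Between Rejection and Adaptation}\label{sec:lower}
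The test signal is a slow ramp followed by a short, fast tail. Fix $c\in(0,\cF)$. Choose $w\in C^1[0,2]$ with $|w|\le1$, $w(0)=1$ and $w(2)=0$, and put $\bar q(s):=\int_s^2(s'-s)w(s')\,ds'$. If $w$ is close to $q''$ in $L^1$, then $\bar q$ is close to $q$ in $C^1$. By \eqref{eq:cF} we can therefore choose $w$ so that
\begin{equation}\label{eq:cp}
c':=2\bar q(0)-\bar q'(0)^2-2\int_0^2|\bar q|>c .
\end{equation}
Given $M,N>0$, let $\tau:=M/N$ and $h:=M/\fb$, and define the \emph{pulse}
\[
\omega(t):=\begin{cases}1+t/\tau,&-\tau\le t\le0\quad\text{(the ramp)},\\ w(t/h),&0\le t\le2h\quad\text{(the tail)}.\end{cases}
\]

\begin{lem}\label{lem:pulse}
Fix $K>0$ and let $\sigma:=\beta M(c'-c)/4$. Suppose that $\dot y=\beta(v+m\omega+\rho)$ on $[-\tau,2h]$, where $m\in[M,K]$ is constant, $v$ is $\fb$-Lipschitz and $\rho$ is $K$-Lipschitz. Suppose also that $|y|\le c\beta NM^2/\fb^2$ on the ramp. Then, for all sufficiently large $\fb$,
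\[
\int_{-\tau}^{2h}\omega y\,dt\le-\sigma h^2,\qquad \frac{\sigma h}2\le\max_{[0,2h]}|y|=O(h).
\]
The threshold for $\fb$ and the implied constant depend only on $c,w,\beta,M,N,K$.
\end{lem}
\begin{proof}
Let $z:=\dot y/\beta$. On the ramp $|y|\le c\beta Nh^2$, and $z$ is $2\fb$-Lipschitz for large $\fb$. Comparing $z(0)$ with the mean of $z$ over $[-h^{3/2},0]$ gives $|z(0)|\le(2cN+M)h^{1/2}$. Hence, for $0\le s\le2$,
\[
z(hs)=m\big(w(s)-1\big)+M\chi(s)+O(h^{1/2}),\qquad \chi(s):=\frac{v(hs)-v(0)}M,
\]
where $\chi(0)=0$ and $|\chi'|\le1$. In particular, $y=O(h)$ on the tail. Since $\bar q''=w$ and $\bar q(2)=\bar q'(2)=0$, integration by parts yields
\begin{gather*}
\int_0^{2h}\omega y\,dt=-h\bar q'(0)y(0)-\beta h^2\int_0^2\bar q'(s)z(hs)\,ds,\\
-\int_0^2\bar q'(w-1)=\tfrac12\bar q'(0)^2-\bar q(0),\qquad
-\int_0^2\bar q'\chi=\int_0^2\bar q\chi'\le\int_0^2|\bar q| .
\end{gather*}
The number $\frac12\bar q'(0)^2-\bar q(0)$ is negative by \eqref{eq:cp}, and $m\ge M$. It follows that
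\[
\int_0^{2h}\omega y\,dt\le-\tfrac12c'\beta Mh^2+O(h^{5/2}).
\]
The ramp contributes at most $c\beta Nh^2\tau/2=\frac12c\beta Mh^2$, which proves the first claim. The tail integral alone is also at most $-\sigma h^2$. As $|\omega|\le1$, this gives the lower bound on $\max|y|$.
\end{proof}

\begin{thm}\label{thm:lower}
Let Assumption~\ref{as:1} hold. Fix the plant, the initial data, the signal bounds, $\ub$ and $c\in(0,\cF)$. There are $\fb_0,c_1>0$ such that the following hold for all $\fb\ge\fb_0$.
\begin{enumerate}
\item[(a)] Let $R,R_1>0$, $\kh(0)\in I$ and $\delta:=|\kt(0)|>0$, and put
\[
\epsilon=c\,\beta\,\delta^3R^2R_1/\fb^2 .
\]
For each $T_{\rm r}>0$ there is a periodic admissible $r$ such that, with $d=0$, every signal $v$ satisfying \eqref{eq:lim} and \eqref{eq:rec} gives $\limsup_{t\to\infty}|y(t)|\ge c_1/\fb$. Hence no law has both (C) and (R) with this tolerance.
\item[(b)] Let $D,D_1>0$. No law has both (G) and (R) with tolerance $c\,\beta D^2D_1/\fb^2$.
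\end{enumerate}
\end{thm}
\begin{proof}
(a) Assume $\kt(0)=\delta$. For the other sign, apply the argument to $-y$, $-v$, $-\xi$ and $-\kt$. Take $M=\delta R$ and $N=\delta R_1$. Each period of $r$ consists of a rest $r=0$ of length $T_{\rm r}$, followed by a translate of $R\omega$. The ramp has slope $R_1$, so \eqref{eq:rec} gives $|y|\le\epsilon=c\beta NM^2/\fb^2$ on every ramp.

Let $k_j$ be the value of $\kt$ at the start of the $j$th pulse. The estimate is constant during rests, so $k_1=\delta$. On the $j$th pulse, \eqref{eq:y} has the form required by Lemma~\ref{lem:pulse} with
\[
m=k_jR,\qquad \rho=\xi_0+(\kt-k_j)r .
\]
Here $\kt-k_j$ is $O(h^2)$ on the ramp. On the tail it is $O(h)$ by Lemma~\ref{lem:bdd}(i), while $\dot r=O(1/h)$. Thus $m$ and $\dot\rho$ are bounded by a constant $K$ independent of $j$, $v$, $T_{\rm r}$ and $\fb\ge1$. Whenever $k_j\ge\delta$, the lemma therefore gives, over the $j$th pulse,
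\begin{equation}\label{eq:cycle}
\int ry\,dt\le-R\sigma h^2,\qquad \int|ry|\,dt=O(h^2).
\end{equation}

Choose $\Delta>0$ with $[\kh(0)-2\Delta,\kh(0)+2\Delta]\subset I$, and suppose $k_j\ge\delta$. For large $\fb$, \eqref{eq:cycle} shows that $\kh$ moves by less than $\Delta$ during the pulse. If $k_j>\delta+\Delta$, then $k_{j+1}\ge\delta$. Otherwise $\kh$ remains in $I$, and
\[
k_{j+1}=k_j-\gamma_{\rm r}\int ry\,dt\ge k_j+\gamma_{\rm r}R\sigma h^2 .
\]
By induction $k_j\ge\delta$ for all $j$. The lemma then shows that $|y|$ reaches $\sigma M/(2\fb)$ in every period.

(b) Take $r=0$, $M=D$ and $N=D_1$, and let $d$ alternate rests of length $T_{\rm r}$ with translates of $D\omega$. Lemma~\ref{lem:pulse} applies with $m=D$ and $\rho=\xi_0$, so each period contributes at most $-D\sigma h^2$ to $\int yd\,dt$. Property (G) would then make $V$ negative.
\end{proof}

A law with a rate limit below $\fb_0$ also obeys the limit $\fb_0$. The tolerance therefore has a positive lower bound at \emph{every} finite rate limit. Part (a) applies to the integrating law of \cite{CW}, with any observer, along trajectories without resets.

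\section{Design of a passive rejection term}\label{sec:design}
By \eqref{eq:V}, property (G) holds if the integrals of $yv$ are bounded above. We design $v$ so that the energy it absorbs while building up pays for the energy it may return while being withdrawn.

\begin{asmp}\label{as:2}
Constants $0<\underline\beta\le\bar\beta$, $0<V_0<V_1$, $M,N>0$ and $C\ge0$ are known, with the following properties. First, $\beta\in[\underline\beta,\bar\beta]$, $V(0)\le V_0$, and $2D|y|\le\bm e^T\bm Q\bm e/|\Lambda|$ whenever $V\ge V_0$. Second, as long as $V\le V_1$,
\[
|\xi|\le M+C|y|\ \text{ always},\qquad |\dot\xi|\le N+C(|y|+|\dot y|)\ \text{ on quiet intervals}.
\]
\end{asmp}

Such constants exist for every compact family of plants satisfying Assumption~\ref{as:1} with bounded initial data. Indeed, a large $V$ forces a large $\norm{\bm e}$, and $V\le V_1$ bounds all states. Moreover $\dot{\bm e}-\bm A_{\rm r}\bm e$ is a multiple of $\bm b$, so $\dot{\bm e}$ is a linear function of $\bm e$ and $\dot y$. The constants therefore do not depend on $v$, $\ub$ or $\fb$.

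Put $Y:=(\bar\beta V_1)^{1/2}$ and $M_0:=M+CY$. We require $\ub>M_0$ and set $Y_1:=\bar\beta(\ub+M_0)$. Fix a slack $\iota\in(0,1)$, and let $M':=M+\iota$ and $N':=N+4\iota$. Choose $C_1>Y_1$ so large that
\begin{equation}\label{eq:C1}
C_1\ge C(\ub+\nu),\qquad\text{where }\nu:=N'+(C_1Y_1)^{1/2}.
\end{equation}
Then choose $\alpha>0$ so small that
\begin{equation}\label{eq:alpha}
\alpha(Y+1+\ub)<\min\Big\{\iota,\ \frac{\underline\beta\,\ub(\ub-M_0)}{Y+1}\Big\},\qquad 4\alpha(N'+3C_1)\le\underline\beta\iota .
\end{equation}
None of these constants depends on $\fb$. Finally, define
\[
\epsilon_0:=(1+\iota)\,\cF\bar\beta N'M'^2/\fb^2,\qquad \psi(v):=\epsilon_0\tanh\big(\fb^{1/2}v\big).
\]
The law alternates between two modes and begins in the first.
\begin{enumerate}
\item \textbf{Tightening.} From its starting time $t_0$, let $\kappa:=\min\{e^{\alpha(t-t_0)}-1,\ \fb^3\}$, and let $v$ be the unique solution of
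\begin{equation}\label{eq:tight}
v=-\kappa\big(y+\psi(v)\big).
\end{equation}
With $g:=\kappa/(1+\kappa\psi'(v))$, the mode ends at the first time $t_1>t_0$ at which
\begin{equation}\label{eq:trig}
g|\dot y|=\bar\nu(\kappa):=N+3\iota+C_1/\kappa .
\end{equation}
\item \textbf{Release.} With $a:=|v(t_1)|$ and $p$ from Lemma~\ref{lem:fuller}, let
\[
v(t_1+s)=v(t_1)\,p'(\fb s/a),\qquad 0\le s\le2a/\fb .
\]
This mode is skipped if $a=0$. It ends with $v=0$, and tightening starts again.
\end{enumerate}
The signal $v$ is continuous. The derivative $\dot y$ enters only through the test \eqref{eq:trig}. Knowing it exactly corresponds to an exact lumped-disturbance observer in \cite{CW}.

\section{Performance analysis}\label{sec:perf}

\begin{thm}\label{thm:upper}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $\ub>M_0$ and $c>\cF$. For small enough $\iota$ and all sufficiently large $\fb$, the law of Section~\ref{sec:design} satisfies \eqref{eq:lim}. It has property (G) with $E=O(1/\fb)$, and property (R) with
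\[
\epsilon=c\,\bar\beta NM^2/\fb^2,\qquad T_{\rm r}=O(\log\fb).
\]
\end{thm}
\begin{proof}
Below, $o(1)$ refers to $\fb\to\infty$ and is uniform in time and in the signals. Note that $\psi$, $\psi'$ and $\psi''$ are $o(1)$. We work on the largest interval starting at $0$ on which $V\le V_1$ and $|v|\le\ub$. There $|y|\le Y$, since $y^2\le\beta V$, and so $|\xi|\le M_0$ and $|\dot y|\le Y_1$. Steps 1 and 4 show that neither bound is reached, so the interval is $[0,\infty)$.

\emph{Step 1: the limits.} During tightening, differentiation of \eqref{eq:tight} gives
\[
\dot v=-g\dot y+\zeta,\qquad \zeta:=-\frac{\dot\kappa\,(y+\psi)}{1+\kappa\psi'} .
\]
Since $0\le\dot\kappa\le\alpha(1+\kappa)$ and $\kappa|y+\psi|=|v|$, we have $(1+\kappa\psi')|\zeta|\le\alpha(Y+1+\ub)<\iota$. Also $g|\dot y|\le\min\{\kappa Y_1,\bar\nu(\kappa)\}\le\nu$. For $\kappa>0$ we obtain
\begin{equation}\label{eq:est}
|\dot v|\le\min\Big\{\nu+1,\ N'+\frac{C_1}\kappa\Big\},\qquad
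|y|\le\frac{\ub}\kappa+o(1),\qquad |\dot y|\le\frac\nu\kappa+o(1).
\end{equation}
In particular $|\dot v|\le\fb$ for large $\fb$.

Suppose that $v$ reaches $\ub$ for the first time during tightening. Then $\kappa\ge\ub/(Y+1)$ and $\dot y\ge\underline\beta(\ub-M_0)$. By \eqref{eq:alpha}, the left derivative of $v$ is negative, which is impossible. The value $-\ub$ is excluded in the same way. During release, $|v|\le a<\ub$ and $|\dot v|\le\fb$ by Lemma~\ref{lem:fuller}.

Finally, \eqref{eq:trig} requires $\kappa Y_1\ge C_1/\kappa$, and hence $\kappa>1$. Every tightening phase thus lasts at least $(\ln2)/\alpha$, and the mode switches do not accumulate.

\emph{Step 2: energy absorbed by tightening.} Let $S(a):=\frac1{N'}\int_0^as\psi(s)\,ds$. For large $\fb$ we have $C_1\psi(s)\le N's$ for all $s\ge0$. By \eqref{eq:est} and \eqref{eq:tight},
\[
\frac d{dt}S(|v|)\le|v|\psi(|v|)\Big(1+\frac{C_1}{N'\kappa}\Big)\le|v|\psi(|v|)+\frac{v^2}\kappa=-yv .
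\]
Thus $yv\le0$ throughout tightening, and a complete phase has $\int yv\,dt\le-S(a)$. Since $\psi$ is concave on $[0,\infty)$ and $\psi(0)=0$, the ratio $S(a)/a^3$ is nonincreasing. Moreover $S(M')=(1-o(1))\epsilon_0M'^2/(2N')$. For large $\fb$ it follows that
\begin{equation}\label{eq:S}
S(a)\ge\frac{\cF\bar\beta M'a^3}{2\fb^2},\qquad 0\le a\le M'.
\end{equation}

\emph{Step 3: energy returned by release.} Let $U(t_1+s):=v(t_1)(a/\fb)\,p(\fb s/a)$. Then $\dot U=v$, and $U$ vanishes at the end of the release. Integrating by parts over a complete release and using \eqref{eq:y},
\[
\int yv\,dt=-y(t_1)U(t_1)+\frac\beta2U(t_1)^2-\beta\int U\xi\,dt .
\]
Let $m_1$ be the larger of $a$ and the maximum of $|\xi|$ during the release. Since $y(t_1)v(t_1)\le-a^2/\kappa(t_1)$ and $p(0)<0$, \eqref{eq:cF} gives
\begin{equation}\label{eq:rel}
\int yv\,dt\le-\frac{|p(0)|\,a^3}{\kappa(t_1)\fb}+\frac{\cF\bar\beta m_1a^3}{2\fb^2}.
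\end{equation}
If $\kappa(t_1)\le\fb^{1/2}$, the right side is nonpositive for large $\fb$, because $m_1\le\ub$. Otherwise $y(t_1)$ and $\dot y(t_1)$ are $o(1)$ by \eqref{eq:est}. The release lasts at most $2\ub/\fb$, so $y=o(1)$ and $|\xi|\le M+o(1)$ throughout it. Also $a\le|\xi(t_1)|+|\dot y(t_1)|/\beta\le M+o(1)$. Hence $m_1\le M'$, and \eqref{eq:S} shows that the right side of \eqref{eq:rel} is at most $S(a)$. In both cases, a complete tightening phase and its release together have $\int yv\,dt\le0$.

\emph{Step 4: property (G).} Any time interval consists of complete cycles, portions of tightening phases, and all or part of at most two further releases. Each such release contributes at most $2Y\ub^2/\fb$ to $\int yv\,dt$. Integrating \eqref{eq:V} gives the inequality in (G) with $E=8Y\ub^2/\fb$. Its integrand is nonpositive while $V\ge V_0$. Applying it from the last time at which $V\le V_0$, we find $V\le V_0+E<V_1$ for large $\fb$.

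\emph{Step 5: property (R).} We claim that a tightening phase cannot end at a time $t_1$ that is the right endpoint of a quiet interval of positive length. Suppose it does, and let
\[
B:=\bar\nu(\kappa)/g=\bar\nu(\kappa)\big(1/\kappa+\psi'(v)\big).
\]
The locally Lipschitz function $|\dot y|-B$ is negative just before $t_1$ and zero at $t_1$. On the quiet interval, Assumption~\ref{as:2}, \eqref{eq:est} and \eqref{eq:C1} give
\[
|\dot\xi|\le N+C_1/\kappa+o(1)=\bar\nu(\kappa)-3\iota+o(1).
\]
The difference $\bar\nu(\kappa)-g|\dot y|$ tends to zero at $t_1$. On a small left neighborhood of $t_1$ we therefore have
\[
\frac d{dt}|\dot y|\le\beta\big(-g|\dot y|+|\zeta|+|\dot\xi|\big)\le-\underline\beta\iota .
\]
There $\kappa>1$, so the derivative of $1/\kappa$ has magnitude at most $2\alpha$. By \eqref{eq:est} and \eqref{eq:alpha},
\[
|\dot B|\le2\alpha(N'+3C_1)+o(1)<\underline\beta\iota .
\]
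Thus $|\dot y|-B$ is decreasing just before $t_1$, a contradiction.

Now let $T_{\rm r}:=2\ub/\fb+\alpha^{-1}\ln(1+\fb^3)$, and let $[t-T_{\rm r},t]$ be quiet. A release in progress at the start of this interval ends within $2\ub/\fb$, and tightening then continues without interruption. Hence $\kappa(t)=\fb^3$, and \eqref{eq:tight} gives $|y(t)|\le\epsilon_0+\ub/\fb^3$. This is at most $c\bar\beta NM^2/\fb^2$ for small $\iota$ and large $\fb$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} show that $\fb^{-2}$ is the optimal order. The next theorem shows that $\cF$ is the optimal constant in both.

\begin{thm}\label{thm:exact}
Let Assumption~\ref{as:1} hold. Fix the plant, the initial data and the signal bounds, and let $\ub$ be sufficiently large. Laws may depend on the plant.
\begin{enumerate}
\item[(a)] Let $D=0$, $R,R_1>0$, $\bm e(0)=\bm0$, $\kh(0)\in I$ and $\delta:=|\kt(0)|>0$. The infimum $\epsilon^*(\fb)$ of the tolerances of laws with (R) and (C) satisfies
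\[
\lim_{\fb\to\infty}\fb^2\epsilon^*(\fb)=\cF\,\beta\,\delta^3R^2R_1 .
\]
\item[(b)] Let $n=1$, $\bm\phi(0)=\bm0$, $x_{\rm r}(0)=0$, $R=0$ and $D,D_1>0$. For laws with (R) and (G), the corresponding limit is $\cF\,\beta D^2D_1$.
\end{enumerate}
\end{thm}
\begin{proof}
Theorem~\ref{thm:lower} gives both lower bounds.

(a) Set $v=v_1-\xi_0-y/\beta$, so that $\dot y=\beta(v_1+\kt r-y/\beta)$. The pair $(y,\kh)$ is now a first-order loop with input $v_1$, in which only the feedforward gain is adapted. It satisfies \eqref{eq:y} with $\xi=\kt r-y/\beta$, and \eqref{eq:V} with $V=y^2/\beta+\kt^2/\gamma_{\rm r}$ and dissipation $2y^2/\beta$. For any $\delta_1\in(\delta,2\delta]$, Assumption~\ref{as:2} holds for this loop with $\underline\beta=\bar\beta=\beta$ and
\[
V_0=\frac{\delta^2}{\gamma_{\rm r}},\quad V_1=\frac{\delta_1^2}{\gamma_{\rm r}},\quad M=\delta_1R,\quad N=\delta_1R_1,\quad C=\max\Big\{\frac1\beta,\gamma_{\rm r}R^2\Big\}.
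\]
These are the only facts used in the proof of Theorem~\ref{thm:upper}. Generate $v_1$ by that theorem, with a magnitude limit large enough for $\delta_1=2\delta$.

Then $y$ and $\dot y$ are bounded independently of $\delta_1$, $\iota$ and the rate limit. By Lemma~\ref{lem:bdd}(ii), so are $\bm e$, $\bm x$ and their derivatives. Hence $v-v_1$ and its derivative are bounded by a fixed constant $K$. If $v_1$ is given the rate limit $\fb-K$, then $v$ satisfies \eqref{eq:lim} for large $\ub$. Property (G) for the reduced loop gives $y\to0$, and Lemma~\ref{lem:bdd}(ii) gives $\bm e\to\bm0$. The tolerance is $c\beta\delta_1^3R^2R_1/(\fb-K)^2$. Let $\fb\to\infty$, and then let $c\downarrow\cF$ and $\delta_1\downarrow\delta$.

(b) Here $x=e$ is a constant multiple of $y$. On $\{V\le V_1\}$ we therefore have $|\xi_0|\le C|y|$ and $|\dot\xi_0|\le C(|y|+|\dot y|)$ for some $C$. Theorem~\ref{thm:upper} applies with $M=D$, $N=D_1$ and $\bar\beta=\beta$.
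\end{proof}

In case (b) the law needs only the bounds of Assumption~\ref{as:2}, so over a compact family of plants it attains the limit of the member with the largest $\beta$. The same is true in case (a) for first-order plants whose only uncertain and adapted gain is the feedforward gain. There $\xi_0$ is a multiple of $y$ and need not be cancelled.

\section{Example: A mass-spring-damper system with uncertain input gain}\label{sec:ex}
The example in \cite{CW} has $\Lambda=1.2$, $\Lambda_{\rm r}=1$, $\bm b=[0,1]^T$, $\bm P\bm b=[0.5,1]^T$ and $\bm Q$ equal to the identity. Thus $y=0.5e_1+e_2$, $\beta=1.2$ and $k_{\rm r}^*=5/6$. The desired motion $\sin t$ corresponds to $r=\cos t$, so we take $R=R_1=1$. Start from the nominal gain $\kh(0)=1$, at which the projection used there is inactive, so that $\delta=1/6$.

For a gain error of this size and $|r|=1$, the feedforward term alone contributes $2\norm{\Lambda\bm P\bm b}/6\approx0.45$ to the bound on $\norm{\bm e}$ in \cite[Theorem~1]{CW}, at every rate limit. Without a disturbance and with $\bm e(0)=\bm0$, Theorem~\ref{thm:exact}(a) shows that the optimal tolerance on $y$ is asymptotic to about $2.64\times10^{-3}/\fb^2$.

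The disturbance $5\sin(0.5t)$ of the example corresponds to $D=5$ and $D_1=2.5$. For this class, Theorem~\ref{thm:lower}(b) shows that a law with (G) cannot have tolerance $35/\fb^2$ once $\fb$ is large, while Theorem~\ref{thm:upper} provides a tolerance $O(\fb^{-2})$ for large enough $\ub$. These statements are asymptotic. We do not claim that the value $\fb=5$ used in \cite{CW} exceeds $\fb_0$.

\section{Remarks on the roles of convergence and chattering}\label{sec:rem}
Property (R) alone imposes no positive lower bound. In the reduced loop of Theorem~\ref{thm:exact}(a), let $v_1$ pursue $-\kt r$ at full speed. On quiet intervals the speed of this target is bounded independently of $\fb$. For large $\fb$ it is therefore caught in time $O(1/\fb)$, after which $\dot y=-y$. Every positive tolerance is then met with some $T_{\rm r}$, and Theorem~\ref{thm:lower}(a) shows that convergence has been lost.

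Chattering affects only the constant. Let $w$ approximate the function equal to $-1$ on $(0,\frac12)$, to $1$ on $(\frac12,\frac32)$ and to $0$ afterwards. Then $c'$ in \eqref{eq:cp} approaches $11/24\approx0.458$. In the other direction, the release may be a straight ramp to zero, which corresponds to $p(s)=-\frac12\max\{1-s,0\}^2$. The proof of Theorem~\ref{thm:upper} then holds with $p(0)^2+2\int|p|=7/12$ in place of $\cF$.

A linear comparison is also instructive. Treat $\xi$ as an external signal with $|\xi|\le M$ and quiet rate $N$, and let $\beta$ be known and $y(0)=0$. The passive proportional-integral term $v=-(2\lambda y+\lambda^2\int_0^ty)/\beta$ has peak gain $(4+2e^{-3})\lambda$ from $\xi$ to $\dot v$, and limiting tolerance $\beta N/\lambda^2$. When tuned never to exceed the rate limit, it gives about $16.8\,\beta NM^2/\fb^2$. This has the optimal order, with a constant about $35$ times $\cF$.

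\section{Conclusions}\label{sec:con}
A rate-limited term that recovers in a fixed time cannot be made arbitrarily accurate without destroying the convergence of the unmodified adaptive controller to which it is added. The best tolerance is of order $\fb^{-2}$, and in the settings of Theorem~\ref{thm:exact} its leading constant is given by Fuller's problem. A law that alternates passive tightening with a rate-limited release attains this order using only bounds on the uncertainty and the exact derivative of $y$. We have not determined the best constant for general plants when the law does not know the parameters, nor the effect of measurement noise. Designs that alter the adaptation rule, as is done for input saturation in \cite{KA}, lie outside the lower bound.

\end{document}
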